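# Learning a Kernel Fourier Transform: Pairs Are Not Enough, Triples Are

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel alignment methods choose Fourier features from the joint law of the difference of two examples and the product of their labels. We ask what this *pairwise distribution* can reveal about a good kernel, whatever loss is used. Suppose that some shift-invariant kernel separates the data with margin $\gamma$. For $\gamma=\frac13,\frac15,\frac17,\dots$, the minimax error of the final classifier is exactly $(1-\gamma)/2$, however many features are kept. The PAC-Bayesian pseudo-posterior obeys the same lower bound at every sample size. For $\gamma>\sqrt2-1$, by contrast, the minimax error vanishes as the number of features grows. With *triples* of examples, it vanishes at every margin, and polynomially many triples suffice to compete in squared loss with any kernel of a KL ball. The number of selected features is exponential in a power of the inverse accuracy, which is unavoidable when selecting among given candidates.

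## 1 INTRODUCTION

A shift-invariant kernel is described by a distribution over frequencies, and sampling this distribution gives random Fourier features (Rahimi and Recht, 2007). Choosing a kernel therefore amounts to choosing frequencies. Two-stage methods make this choice first, by aligning the kernel with the labels, and then train a linear predictor (Sinha and Duchi, 2016).

Letarte, Morvant and Germain (2019) gave this strategy a PAC-Bayesian form. They treat the frequency distribution as a prior and learn a pseudo-posterior. Their loss is an expectation under the law $\Delta$ of $(\mathbf x-\mathbf x',yy')$. Their bounds control this loss, and they leave guarantees for the final predictor open.

Known guarantees go in one direction. High alignment yields a good predictor (Cristianini et al., 2001; Cortes et al., 2012), and so does a small pairwise hinge loss (Kumar et al., 2012). As Kumar et al. observe, such criteria can miss good kernels. One may hope that a better loss would find them. We therefore ask about the object that underlies all these losses: *does $\Delta$ contain enough information to choose good Fourier features?*

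The table gives the minimax error of the final classifier, in the limit of many features. All entries hold in every input dimension.

| Margin $\gamma$ | Pairs | Triples |
|---|---|---|
| $\frac13,\frac15,\frac17,\dots$ | exactly $\frac{1-\gamma}2$ | $0$ |
| any $\gamma\le\frac13$ | $\frac{1-\gamma}2-O(\gamma^2)$, and at least $\frac13$ | $0$ |
| $\frac13<\gamma\le\sqrt2-1$ | left open | $0$ |
| $\gamma>\sqrt2-1\approx0.414$ | $0$ | $0$ |

Section 2 fixes the setting and Section 3 defines the minimax problem. Section 4 treats pairs and Section 5 treats triples. The more technical proofs are in the supplementary material.

## 2 FOURIER FEATURES AND MARGINS

**Problem setting.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times Y$, with $Y=\{-1,1\}$. For a finite set $T\subset\mathbb R^d$ of frequencies, $\mathrm{err}_{\mathcal D}(T)$ is the infimum of the error probability over the classifiers
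$$\mathbf x\mapsto\operatorname{sign}\Big(c_0+\sum_{\omega\in T}c_\omega\cos(\omega\cdot\mathbf x)+c'_\omega\sin(\omega\cdot\mathbf x)\Big).\tag{1}$$

**Fourier predictors.** Write $e_\omega(\mathbf x)=e^{i\omega\cdot\mathbf x}$ and $h_\omega=\operatorname{Re}e_\omega$. A distribution $q$ over frequencies defines the kernel $k_q(\delta)=\mathbb E_{\omega\sim q}h_\omega(\delta)$.

Let $\mathcal F_B(\Omega)$ be the set of finite sums $\sum_{\omega\in\Omega}w_\omega e_\omega$ with complex weights and $\sum|w_\omega|\le B$. The squared risk is $R(f)=\mathbb E|y-f(\mathbf x)|^2$. Note that $\mathrm{err}_{\mathcal D}(T)\le R(f)$ for every $f\in\mathcal F_B(T)$.

We say that $\mathcal D$ *has margin* $\gamma\in(0,1]$ if, for every $\eta>0$, some $f\in\mathcal F_1(\mathbb R^d)$ satisfies
$$\Pr\big(y\operatorname{Re}f(\mathbf x)\ge\gamma-\eta\big)\ge1-\eta .$$
Up to the slack $\eta$, this is the usual margin for the best kernel $k_q$. Indeed, the unit ball of the RKHS of $k_q$ consists of the functions $\operatorname{Re}\mathbb E_q[a_\omega e_\omega]$ with $\mathbb E_q|a_\omega|^2\le1$. Sampling frequencies proportionally to $|a_\omega|q(d\omega)$ approximates them in $L^2$ by real parts of elements of $\mathcal F_1$. For the converse, take $q(\omega)\propto|w_\omega|$.

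## 3 THE PAIRWISE DISTRIBUTION AS AN OBSERVATION

Given $r\ge2$ independent examples from $\mathcal D$, let $\Delta^r_{\mathcal D}$ be the law of
$$\big(\mathbf x_j-\mathbf x_1,\ y_jy_1\big)_{j=2,\dots,r}.$$
Thus $\Delta=\Delta^2_{\mathcal D}$ is the pairwise distribution, and we write $(\delta,\lambda)\sim\Delta$. The alignment loss of Letarte et al. is
$$\mathcal L_{\mathcal D}(h_\omega)=\mathbb E_\Delta\frac{1-\lambda h_\omega(\delta)}2=\frac{1-|\mathbb E\,ye_\omega(\mathbf x)|^2}2 .\tag{2}$$

A *rule of order $r$* maps the law $\Delta^r_{\mathcal D}$ to a possibly random set $T$ of at most $D$ frequencies. We study
$$\mathcal E_r(\gamma,D)=\inf_{\text{rules of order }r}\ \ \sup_{\mathcal D\text{ of margin }\gamma}\ \mathbb E\,\mathrm{err}_{\mathcal D}(T).$$
Rules of order two include minimizing any regularized loss $\mathbb E_\Delta\ell(k_q(\delta),\lambda)$ and then sampling from $q$. They also include every algorithm fed with independent draws from $\Delta$.

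Such rules are blind to absolute positions. This distinguishes them from learning with pairs $(\mathbf x,\mathbf x',yy')$ (Bao et al., 2022), from landmarks, and from methods that reweight individual examples (Bullins et al., 2018; Gautheron et al., 2019). The restriction is forced if data come in batches of size $r$, each with its own unknown offset and label convention. Aliakbarpour et al. (2024) study a related batch-size question for linear representations.

Distinct sets with the same differences are called *homometric* (Rosenblatt and Seymour, 1982), and triple correlations can also fail to determine a function up to translation (Jaming and Kolountzakis, 2003). Non-uniqueness does not settle our question. What matters is whether all the distributions compatible with an observation *share* a small set of good frequencies.

## 4 LEARNING KERNELS FROM PAIRS

### 4.1 Exact Minimax Error

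The next theorem shows that, in the worst case, no pairwise method improves on a single best-aligned frequency.

**Theorem 1.** *For all integers $d,D,m\ge1$ and $\gamma=\frac1{2m+1}$,*
$$\mathcal E_2(\gamma,D)=\frac{1-\gamma}2 .$$
*For every $\gamma\le\frac13$, we have $\max\big(\frac13,\ \frac12-\frac{\gamma}{2(1-2\gamma)}\big)\le\mathcal E_2(\gamma,D)\le\frac{1-\gamma}2$.*

**Toy example.** Consider a large binary cube with characters $\chi_s(u)=(-1)^{s\cdot u}$. Put mass $\frac13$ at the origin, with label $+1$. Spread the remaining mass uniformly, with label $-\chi_s(u)$. The label has correlation $-\frac13$ with $\chi_s$ and $+\frac13$ with every other character. Pairs see only squared correlations, so they carry no information about $s$. The following proposition extends this example.

**Proposition 2.** *Let $\gamma=\frac1{2m+1}$, $D\ge1$ and $\varepsilon,\eta>0$. There is a finite family $(\mathcal D_s)$ of distributions on $\mathbb R\times Y$, all with margin $\gamma$ and the same pairwise distribution, with the following property. Every set $T$ of at most $D$ frequencies satisfies*
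$$\mathrm{err}_{\mathcal D_s}(T)\ge\tfrac{1-\gamma}2-\varepsilon$$
*for all but a fraction $\eta$ of the indices $s$.*

*Proof.* **A flat spectrum.** Let $M=2^\ell\ge4$ and $G=\mathbb F_2^{m\ell}$. Take subgroups $\{0\}=H_0\subset\dots\subset H_m=G$ with $|H_j|=M^j$, and set
$$\sigma=\mathbf 1_{H_0}+2\sum_{j=1}^m(-1)^jM^{-j}\mathbf 1_{H_j}.$$
If $j$ is the largest index such that $\chi_\xi$ is trivial on $H_j$, then
$$\widehat\sigma(\xi):=\sum_u\sigma(u)\chi_\xi(u)=1+2\sum_{i=1}^j(-1)^i=(-1)^j.\tag{3}$$
We have $\sigma(0)>0$. On $H_j\setminus H_{j-1}$, the value $\sigma=2\sum_{i=j}^m(-1/M)^i$ has sign $(-1)^j$. Hence
$$g:=\operatorname{sign}\sigma=(-1)^m+2\sum_{j=0}^{m-1}(-1)^j\mathbf 1_{H_j}.$$
The indicator of a subgroup is an average of characters. So each $g\chi_s$ is a combination of characters whose absolute coefficients sum to at most $2m+1$.

Let $Z=\sum_u|\sigma(u)|\ge1$ and $\mu=|\sigma|/Z$. Define $\mathcal P_s$ by drawing $u\sim\mu$ and setting $y=g(u)\chi_s(u)$. The Fourier coefficients of its pairwise distribution on the group $G\times Y$ are
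$$(\mathbb E\chi_\xi)^2=\widehat\mu(\xi)^2,\qquad(\mathbb E\,y\chi_\xi)^2=\widehat\sigma(\xi+s)^2/Z^2=1/Z^2,$$
by (3). They do not depend on $s$. Moreover, $\mu(u)\le2/M$ for $u\ne0$. As $M\to\infty$, we have $\sigma(0)\to1$ and $Z\to2m+1$, so $\mu(0)\to\gamma$.

**Transfer to the line.** Lemma 10 of the supplementary material lifts the $\mathcal P_s$ to distributions of $(z,y)\in\mathbb Z^{m\ell}\times Y$, with $u=z\bmod2$. The lifts share their pairwise distribution and their $z$-marginal. Let $\mathcal D_s$ be the law of $(x,y)$, where $x=\theta\cdot z$ and the coordinates of $\theta$ are linearly independent over $\mathbb Q$.

The map $z\mapsto x$ is additive and injective. By Kronecker's theorem, the line $\mathbb R\theta$ is dense modulo $2\pi$. Hence each $\chi_\xi(u)=e^{i\pi\xi\cdot z}$ is a pointwise limit of functions $e_\omega(x)$. Therefore $\gamma y$ is a pointwise limit of elements of $\mathcal F_1(\mathbb R)$, and $\mathcal D_s$ has margin $\gamma$.

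**No common features.** We use the orthogonality of parities, as is usual in lower bounds for fixed embeddings (e.g., Ben-David et al., 2002). Under any distribution, a class of VC dimension $V$ has an $\alpha$-net for the disagreement probability of size at most $e(V+1)(2e/\alpha)^V$ (Haussler, 1995). For fixed $T$, the classifiers (1) have $V\le2D+1$. They thus have an $\frac\varepsilon2$-net of size $C=C(D,\varepsilon)$ for the common marginal.

For $h$ in this net,
$$\mathbb E_{\mathcal D_s}[yh(x)]\le\mu(0)+X_h(s),\qquad X_h(s)=\sum_{u\ne0}\mu(u)g(u)\,\mathbb E[h\mid u]\,\chi_s(u).$$
For uniform $s$, Parseval's identity gives $\mathbb E_sX_h^2\le\sum_{u\neq0}\mu(u)^2\le2/M$. So $\max_hX_h(s)\le\varepsilon/2$ outside a fraction $8C/(M\varepsilon^2)$ of the indices. Take $M$ so large that this fraction is at most $\eta$ and $\mu(0)\le\gamma+\varepsilon/2$. For the remaining indices, every element of the net has error at least $(1-\gamma-\varepsilon)/2$, and the claim follows. ∎

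*Proof of Theorem 1.* Embed the line in $\mathbb R^d$. The output of a rule has the same law for all the $\mathcal D_s$. Averaging over $s$ and letting $\varepsilon,\eta\to0$ gives the lower bound. For general $\gamma\le\frac13$, use the largest odd integer not exceeding $1/\gamma$.

Conversely, margin $\gamma$ implies $\sup_\omega|\mathbb E\,ye_\omega|\ge\gamma$. By (2), a rule can select $\omega$ with $|\mathbb E\,ye_\omega|\ge\gamma-\eta$. For a suitable phase $\vartheta$, the function $h=\cos(\omega\cdot\mathbf x-\vartheta)$ satisfies $\mathbb E[yh]\ge\gamma-\eta$. If $c_0$ is uniform on $[-1,1]$, then $\mathbb E_{c_0}\operatorname{sign}(h+c_0)=h$. Some $c_0$ therefore gives error at most $(1-\gamma+\eta)/2$. ∎

### 4.2 Consequence for the Pseudo-Posterior

The kernel learning algorithm of Letarte et al. draws $\omega_1,\dots,\omega_N$ from a prior $p$. It then samples $D$ of them, with replacement, from
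$$Q_j\propto\exp\big(-\beta\sqrt n\,\widehat{\mathcal L}_S(h_{\omega_j})\big),$$
where $\widehat{\mathcal L}_S$ averages the loss (2) over all pairs of distinct examples of $S\sim\mathcal D^n$. These pairs overlap, so the algorithm is not literally a rule of order two. The lower bound applies nonetheless, even to a prior tailored to the hard family.

**Corollary 3.** *Fix $\gamma=\frac1{2m+1}$, $D\ge1$ and $\beta,\varepsilon>0$. There is a finite family of distributions of margin $\gamma$ such that, for every prior $p$ and all $N\ge1$, $n\ge2$, the expected error $\mathrm{err}_{\mathcal D}(T)$ of this algorithm, averaged over the family, is at least $\frac{1-\gamma}2-2\varepsilon$.*

*Proof.* Apply Proposition 2 with $\eta=\varepsilon e^{-2D^2\beta^2}$, and condition on the candidates. Let $Q^0$ be the pseudo-posterior computed with $\mathcal L_{\mathcal D_s}$ in place of $\widehat{\mathcal L}_S$. It does not depend on $s$. Put $Z_j=\beta\sqrt n(\mathcal L_{\mathcal D_s}-\widehat{\mathcal L}_S)(h_{\omega_j})$ and $\bar Z=\sum_jQ^0_jZ_j$. Jensen's inequality gives $Q_j\le Q^0_je^{Z_j-\bar Z}$.

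A centered function $X$ of $n$ independent variables, with differences bounded by $c$, satisfies $\mathbb Ee^X\le e^{nc^2/8}$ (McDiarmid, 1989). Changing one example moves $\widehat{\mathcal L}_S$ by at most $2/n$. Taking $X=\sum_{i\le D}(Z_{j_i}-\bar Z)$ and $c=4D\beta/\sqrt n$, we get
$$\mathbb E_S\prod_{i\le D}Q_{j_i}\le e^{2D^2\beta^2}\prod_{i\le D}Q^0_{j_i}.$$
Averaged over $s$, the probability of an error below $\frac{1-\gamma}2-\varepsilon$ is thus at most $e^{2D^2\beta^2}\eta=\varepsilon$. ∎

### 4.3 Large Margins

A kernel with margin $\gamma$ satisfies $\lambda k_q(\delta)\ge2\gamma^2-1$, by the triangle inequality for angles. For $\gamma>1/\sqrt2$, it therefore separates the pairs, which is the favorable case for the criterion of Kumar et al. (2012).

That argument cannot go further. The points $0,1,2$ with labels $+,+,-$ have margin $1/\sqrt2$, as witnessed by $\cos(\frac\pi2x-\frac\pi4)$, and the difference $\delta=1$ occurs with both values of $\lambda$. Pairs nevertheless remain sufficient well below this value.

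**Theorem 4.** *If $\gamma>\sqrt2-1$, then $\mathcal E_2(\gamma,D)\to0$ as $D\to\infty$, uniformly in $d$.*

Instead of classifying all pairs, we recognize a small share of the same-label pairs inside every subpopulation. Call $\Phi:\mathbb R^d\to[0,1]$ a *test of size $C$* if some set $T_0$ of at most $C$ frequencies satisfies
$$|\Phi(\delta)-\Phi(\delta')|\le C\max_{\omega\in T_0}|e_\omega(\delta)-e_\omega(\delta')|\quad\text{for all }\delta,\delta'.$$
Write $\Phi[\nu,\nu']=\iint\Phi(\mathbf x-\mathbf x')\,d\nu\,d\nu'$. Let $\mu=\mu^++\mu^-$ be the marginal of $\mathcal D$, split by label.

**Lemma 5.** *Let $\gamma>\sqrt2-1$ and $\varepsilon\in(0,1)$. There are a number $C$ and a finite set $\mathcal C\subset(0,1)$, depending only on $\gamma$ and $\varepsilon$, such that each $\mathcal D$ of margin $\gamma$ admits $c\in\mathcal C$ and a test $\Phi$ of size $C$ with*

*(i) $\mathbb E_\Delta[\Phi(\delta)\mathbf 1_{\lambda=-1}]\le c^2/8$;*

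*(ii) $\Phi[\nu,\nu]\ge c$ for every measure $\nu\le\mu$ of mass at least $\varepsilon$.*

The proof is in the supplementary material. It builds a statistic that is at least $2\gamma$ across classes, and about $1-\gamma^2$ or less between similar examples. The inequality $1-\gamma^2<2\gamma$ is the condition $\gamma>\sqrt2-1$.

*Proof of Theorem 4.* Fix $\varepsilon$, a pairwise distribution $\Delta$ and $c\in\mathcal C$. Consider the family of all $\mathcal D$ of margin $\gamma$ that have this $\Delta$ and this $c$.

Start from $\Psi=0$. As long as the test $\Phi$ of some member satisfies $\mathbb E_\Delta(\Phi-\Psi)_+>c/2$, replace $\Psi$ by $\max(\Psi,\Phi)$. This stops within $2/c$ steps. The result is a test of size $C'=2C/c$, with frequency set $T_0$. For every member and every $\nu\le\mu$ of mass at least $\varepsilon$,
$$\Psi[\mu^+,\mu^-]\le c/4,\qquad\Psi[\nu,\nu]\ge c/2.\tag{4}$$

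On the torus of dimension $|T_0|$, fix a finite continuous partition of unity $(\pi_i)$ whose supports have sup-norm diameter at most $c/(8C')$. View each $\pi_i$ as a function of $\mathbf x$ through $(e_\omega(\mathbf x))_{\omega\in T_0}$.

Given a member of the family, let $a_i=\min_\pm\int\pi_i\,d\mu^\pm$. Scale both measures $\pi_i\mu^\pm$ down to mass $a_i$, and sum over $i$ to obtain $\nu^\pm\le\mu^\pm$. Moving $\mathbf x'$ within one support changes $\Psi(\mathbf x-\mathbf x')$ by at most $c/8$. Hence
$$\Psi[\nu^+,\nu^+]\le\Psi[\nu^+,\nu^-]+c/8<c/2,$$
and (4) forces $\sum_ia_i<\varepsilon$.

Let $g=\sum_i\pm\pi_i$, with majority signs. Then $|g|\le1$ and $\mathbb E(1-yg)=2\sum_ia_i$, so $\Pr(yg\le\frac12)\le4\varepsilon$. As functions on tori, only finitely many $g$ can occur for given $\gamma,\varepsilon$. Each is uniformly within $\frac12$ of a real trigonometric polynomial of degree at most some $L(\gamma,\varepsilon)$.

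The rule outputs the integer combinations of $T_0$ with coefficients bounded by $L$, for all $c\in\mathcal C$. This set depends only on $\Delta$, its size is bounded in terms of $\gamma,\varepsilon$, and its error is at most $4\varepsilon$. ∎

## 5 LEARNING KERNELS FROM TRIPLES

### 5.1 Third Order Greedy Selection

Fix a set $\Omega\subseteq\mathbb R^d$ of candidates. We call *atoms* the label $y$ and the features $e_\omega$, $\omega\in\Omega$, viewed as unit vectors of $L^2(\mathcal D)$. Their *triple products* are
$$b(t,u,v)=\langle t,u\rangle\langle u,v\rangle\langle v,t\rangle=\mathbb E\big[(t_1\bar t_3)(u_2\bar u_1)(v_3\bar v_2)\big],\tag{5}$$
where subscripts refer to three independent examples. Each factor on the right depends only on a difference or on a product of labels, so $\Delta^3_{\mathcal D}$ determines $b$. Note that $b(t,u,u)=|\langle t,u\rangle|^2$.

These are the Bargmann invariants of frame theory. They determine the Gram matrix, up to one phase per vector, when no inner product vanishes, but not in general (Chien and Waldron, 2013). We make no such assumption. We rely instead on two facts: triple products can compare any two correlated atoms, and many atoms correlated with the same unit vector cannot all be nearly orthogonal.

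**Selection algorithm.** The inputs are an integer $J\ge2$ and estimates $\hat b$ of $b$, with $\hat b(t,u,u)$ real. Given a set $A$ of at most $J$ atoms, let $\hat a(u)=\sum_{t\in A}\hat b(t,u,u)$. A candidate $u$ is *active* if $\hat a(u)\ge2/J^2$. Two candidates are *twins* if, in one of their two orders,
$$\hat b(u,v,v)\ge\frac1{8J^6}\quad\text{and}\quad\hat a(u)+\hat a(v)-\frac{2\,\big|\sum_{t\in A}\hat b(t,u,v)\big|}{\sqrt{\hat b(u,v,v)}}\le\frac2{J^2}.\tag{6}$$
Let $L(A)$ be a maximal set of active candidates containing no twins. Start from $\mathcal A_0=\{\{y\}\}$ and, for $j<J$, set
$$\mathcal A_{j+1}=\mathcal A_j\cup\{A\cup\{v\}:A\in\mathcal A_j,\ v\in L(A)\}.$$
Output the set $T$ of frequencies that appear in $\mathcal A_J$.

**Theorem 6.** *Suppose that $|\hat b-b|\le\kappa:=J^{-9}/40$ for all triples of atoms. Then $\ln|T|=O(J^2\ln J)$, with an absolute constant, and for every $B\ge1$,*
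$$\min_{f\in\mathcal F_B(T)}R(f)\le\inf_{f\in\mathcal F_B(\Omega)}R(f)+\frac{24B^2}J .$$
*If $|\Omega|=N$, empirical means over $n\ge6400J^{18}\ln\big(4(N+1)^3/\varepsilon\big)$ independent draws from $\Delta^3_{\mathcal D}$ reach this accuracy with probability at least $1-\varepsilon$.*

*Proof.* The variable in (5) has modulus one. By Hoeffding's inequality, each estimate fails with probability at most $4e^{-n\kappa^2/4}$. A union bound gives the last claim.

**Meaning of the twin test.** For a given $A$, define the profile $g_u=(\langle t,u\rangle)_{t\in A}$ and the distance $\rho(u,v)=\min_{|\zeta|=1}\|g_u-\zeta g_v\|_2$. Put $X=|\sum_tb(t,u,v)|$ and $Z=b(u,v,v)$. When $Z>0$,
$$\rho(u,v)^2=\|g_u\|^2+\|g_v\|^2-2X/\sqrt Z,\qquad X/\sqrt Z\le J.$$
If $\hat Z\ge J^{-6}/8$, then $Z>0$ and
$$\big|\hat X/\sqrt{\hat Z}-X/\sqrt Z\big|\le J\kappa/\sqrt{\hat Z}+J\kappa/\hat Z\le16J^7\kappa.$$
Also $|\hat a(u)-\|g_u\|^2|\le J\kappa$. So the second expression in (6) is within $34J^7\kappa\le J^{-2}$ of $\rho^2$. It follows that:

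- (a) Twins have $\rho\le2/J$, and inactive candidates have $\|g_u\|\le2/J$.
- (b) If $\rho(u,v)\le1/J$ and $|\langle u,v\rangle|\ge J^{-3}/2$, then $u$ and $v$ are twins.
- (c) Every active $u$ has some $t\in A$ with $|\langle t,u\rangle|^2\ge J^{-3}$.

**Size of the output.** A grid divides the possible profiles into at most $(16J^3)^J$ cells of diameter at most $1/J$. Take $\ell$ active candidates without twins among them, lying in one cell and sharing the atom $t$ of (c). By (b), their mutual inner products have modulus below $J^{-3}/2$. Choose phases $\zeta_u$ with $\langle t,\zeta_uu\rangle>0$. The Cauchy–Schwarz inequality gives
$$\ell^2J^{-3}\le\Big\|\sum_u\zeta_uu\Big\|^2\le\ell+\ell^2J^{-3}/2,$$
so $\ell\le2J^3$. Therefore $L(A)$ exists and has at most $\Lambda=2J^4(16J^3)^J$ elements. Consequently $|T|\le(1+\Lambda)^J$.

**Risk.** We show that one branch of the algorithm follows an approximate relaxed greedy iteration (Jones, 1992; Barron, 1993; Jaggi, 2013). Fix $f^*\in\mathcal F_B(\Omega)$ and let $f_0=0$. Suppose that $f_j\in\mathcal F_B$ uses only frequencies of some $A\in\mathcal A_j$. The residual $z=y-f_j$ is a combination of the atoms of $A$, with coefficients of Euclidean norm at most $2B$.

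Every candidate $u$ is inactive, belongs to $L(A)$, or has a twin in $L(A)$. By (a),
$$|\langle z,u\rangle|\le\max_{v\in L(A)}|\langle z,v\rangle|+4B/J,$$
where an empty maximum is zero. Let $g=B\zeta v$ for the best $v\in L(A)$ and the best phase $\zeta$, or $g=0$ if $L(A)$ is empty. Then
$$\operatorname{Re}\langle z,g\rangle\ge\operatorname{Re}\langle z,f^*\rangle-4B^2/J.$$

Set $f_{j+1}=f_j+\alpha(g-f_j)$ with $\alpha=2/(j+2)$. This function is in $\mathcal F_B$ and uses only frequencies of one member of $\mathcal A_{j+1}$. We have $\|g-f_j\|\le2B$ and, by convexity, $2\operatorname{Re}\langle z,f^*-f_j\rangle\ge R(f_j)-R(f^*)$. Expanding the square shows that $E_j=R(f_j)-R(f^*)-8B^2/J$ satisfies
$$E_{j+1}\le(1-\alpha)E_j+4\alpha^2B^2 .$$
By induction, $E_j\le16B^2/(j+2)$ for $j\ge1$. Take $j=J$. ∎

**Corollary 7.** *For every $\gamma>0$, $\mathcal E_3(\gamma,D)\to0$ as $D\to\infty$, uniformly in $d$.*

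*Proof.* Given $\varepsilon\in(0,1)$, choose a polynomial $P:[-1,1]\to[-1,1]$ within $\varepsilon$ of the sign function outside $(-\gamma/2,\gamma/2)$. Let $B\ge1$ bound the sum of its absolute coefficients. If $f\in\mathcal F_1(\mathbb R^d)$, then $P(\operatorname{Re}f)\in\mathcal F_B(\mathbb R^d)$. Margin $\gamma$ therefore gives $\inf_{\mathcal F_B(\mathbb R^d)}R\le\varepsilon^2$. Apply Theorem 6 with $\Omega=\mathbb R^d$, $\hat b=b$ and $J=\lceil24B^2/\varepsilon\rceil$. The error is at most $2\varepsilon$. ∎

### 5.2 Competing with a KL Ball

Drawing the candidates from a prior gives a guarantee on the prediction risk in terms of the PAC-Bayesian complexity. The proof is in the supplementary material.

**Corollary 8.** *Fix a prior $p$, $K\ge0$, $J\ge2$ and $\varepsilon\in(0,1)$. Let $\Omega$ consist of $N=\lceil4J^2e^{(K+1)J^2}/\varepsilon\rceil$ draws from $p$ and their opposites. Run the selection algorithm on $O\big(J^{20}(K+1)+J^{18}\ln\frac1\varepsilon\big)$ triples. For each $q$ with $\mathrm{KL}(q\|p)\le K$, each $B\ge1$ and each $f^*$ of norm at most $B$ in the RKHS of $k_q$, with probability at least $1-\varepsilon$,*
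$$\min_{f\in\mathcal F_{2B}(T)}R(f)\le R(f^*)+\frac{108B^2}J .$$

The second stage is then statistically cheap. By the standard Rademacher bound for $\ell_1$ balls (Bartlett and Mendelson, 2002), least squares over the real parts of $\mathcal F_{2B}(T)$ loses a further $O(B^2/J)$ when given $O(J^4\ln J+J^2\ln\frac1\varepsilon)$ fresh ordinary examples. This number depends on neither $K$ nor $d$.

### 5.3 Exponentially Many Features Are Needed

When $\mathcal D$ itself is known, the greedy iteration needs only $J$ features. No selection rule of fixed order achieves a polynomial number.

**Theorem 9.** *Let $r\ge2$, $H\ge1$ and $B=(r+1)(H+1)$. In a suitable dimension, there are a finite set $\Omega$ and $2^H$ distributions with the same law $\Delta^r$ such that, for every $T\subseteq\Omega$, all but at most $|T|$ of them satisfy*
$$\inf_{f\in\operatorname{span}\{e_\omega:\,\omega\in T\}}R(f)\ge\min_{f\in\mathcal F_B(\Omega)}R(f)+\frac1{(r+3)^2(H+1)} .$$

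The proof is in the supplementary material. Take $r=3$ and $H$ a small multiple of $J^{1/3}$. Then any rule of order three that selects from $\Omega$ and meets the risk bound of Theorem 6 needs $\ln|T|\ge cJ^{1/3}$ for large $J$, with an absolute constant $c>0$.

## 6 CONCLUSION & PERSPECTIVES

At margins up to $\frac13$, the weakness of kernel alignment lies in the pairwise distribution itself. No choice of loss, prior or divergence repairs it, and alignment is already minimax optimal at margins $\frac1{2m+1}$. A third example per observation removes the obstruction at every margin.

Several points remain open. The critical margin for pairs lies in $[\frac13,\sqrt2-1]$, and we have not determined it. For triples, the optimal value of $\ln|T|$ lies between the orders $J^{1/3}$ and $J^2\ln J$, and Theorem 9 does not cover rules that leave the candidate set. Finally, our positive results concern information. The rule of Theorem 4 is not constructive and the algorithm of Section 5 is not practical, so a tractable third order alignment loss is still to be found.

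## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20, 2000.
- H. Bao, T. Shimada, L. Xu, I. Sato, M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. *AISTATS*, 2022.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.
- S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3, 2002.
- B. Bullins, C. Zhang, Y. Zhang. Not-so-random features. *ICLR*, 2018.
- T. Chien, S. Waldron. A characterisation of projective unitary equivalence of finite frames. arXiv:1312.5393, 2013.
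- C. Cortes, M. Mohri, A. Rostamizadeh. Algorithms for learning kernels based on centered alignment. *JMLR*, 13, 2012.
- N. Cristianini, J. Shawe-Taylor, A. Elisseeff, J. Kandola. On kernel-target alignment. *NIPS*, 2001.
- L. Gautheron, P. Germain, A. Habrard, E. Morvant, M. Sebban, V. Zantedeschi. Learning landmark-based ensembles with random Fourier features and gradient boosting. arXiv:1906.06203, 2019.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- P. Jaming, M. Kolountzakis. Reconstruction of functions from their triple correlations. *New York J. Math.*, 9, 2003.
- L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20, 1992.
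- A. Kumar, A. Niculescu-Mizil, K. Kavukcuoglu, H. Daumé III. A binary classification framework for two-stage multiple kernel learning. *ICML*, 2012.
- G. Letarte, E. Morvant, P. Germain. Pseudo-Bayesian learning with kernel Fourier transform as prior. *AISTATS*, 2019.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- J. Rosenblatt, P. Seymour. The structure of homometric sets. *SIAM J. Algebraic Discrete Methods*, 3, 1982.
- A. Sinha, J. Duchi. Learning kernels with random features. *NIPS*, 2016.

## A Supplementary Material

### A.1 From Binary Cubes to Euclidean Space

Integer differences reveal more than differences modulo two. A band-limited envelope, a classical device in phase retrieval counterexamples, removes this extra information.

**Lemma 10.** *Let $r\ge2$. Let $w(a)\propto\big(\frac{\sin(a/r)}{a/r}\big)^2$ be a probability on $\mathbb Z$, and $W(z)=\prod_{j\le d}w(z_j)$. For a distribution $\mathcal P$ on $\mathbb F_2^d\times Y$, define*
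$$\widetilde{\mathcal P}(z,y)=2^d\,W(z)\,\mathcal P(z\bmod2,\,y).$$
*This is a distribution on $\mathbb Z^d\times Y$ whose reduction modulo two is $\mathcal P$. Moreover, $\Delta^r_{\widetilde{\mathcal P}}$ is determined by $\Delta^r_{\mathcal P}$.*

*Proof.* The sequence $w$ consists of the Fourier coefficients of a triangle function supported in $[-2/r,2/r]$. A product of between one and $r$ translates of $w$ is thus summable, and consists of the Fourier coefficients of a continuous function supported in $[-2,2]$. Its Fourier series vanishes at $\pi$, so its sums over even and odd integers agree.

Applied to $w$ itself, this gives each parity class $W$-mass $2^{-d}$, which proves the first claim. For $\delta_1=0$ and $\delta_2,\dots,\delta_r\in\mathbb Z^d$, it shows that
$$C(\delta)=2^{rd}\sum_{z\equiv u\ (\mathrm{mod}\ 2)}\ \prod_{j\le r}W(z+\delta_j)$$
does not depend on $u$. With $\lambda_1=1$, we obtain
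$$\Delta^r_{\widetilde{\mathcal P}}(\delta,\lambda)=\sum_{z,y}\prod_{j\le r}\widetilde{\mathcal P}(z+\delta_j,y\lambda_j)=C(\delta)\,\Delta^r_{\mathcal P}(\delta\bmod2,\lambda).\qquad∎$$

### A.2 Proof of Lemma 5

We apply to the frequencies the two-scale energy argument of the strong regularity lemma (Alon et al., 2000).

**Parameters.** Fix $\gamma_0\in(\sqrt2-1,\gamma)$. Let $t=(\gamma_0^2+2\gamma_0-1)/5\in(0,1)$ and $I=\lceil4/(\varepsilon t^2)\rceil$. Set $N_0=1$ and
$$c_j=\frac{\varepsilon^2}8\Big(\frac t3\Big)^{2N_j},\qquad\eta_j=\Big(\frac{tc_j^2}{32}\Big)^2,\qquad N_{j+1}=N_j\,2^{\lceil16/\eta_j^2\rceil}.$$
We take $\mathcal C=\{c_j:j<I\}$ and $C=N_I\lceil1/\eta_I\rceil$.

Choose $f\in\mathcal F_1$ with $y\operatorname{Re}f\ge\gamma_0$ outside an event of probability $c_I^2/32$. After scaling $f$ up, we may write $f=\mathbb E_{\omega\sim q}\phi_\omega$, where $q$ has finite support, $\phi_\omega=\zeta_\omega e_\omega$ and $|\zeta_\omega|=1$.

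**Regular partitions.** Given a partition of the support of $q$, let $m_\omega$ and $k_\omega$ be the $q$-averages of $\phi_{\omega'}$ and $e_{\omega'}$ over the cell of $\omega$. Then
$$V_\omega(\mathbf x,\mathbf x')=k_\omega(\mathbf x-\mathbf x')-m_\omega(\mathbf x)\overline{m_\omega(\mathbf x')}$$
is the covariance kernel of $\phi_{\omega'}$ in this cell. It defines a positive operator on $L^2(\mu)$ with trace at most one. Call the partition *$\eta$-regular* if $\mathbb E_q\|V_\omega\|_{\rm op}\le\eta$. Its *energy* is $\mathbb E_q\|m_\omega\|^2\in[0,1]$.

In each cell, let $v$ be a top unit eigenvector of $V_\omega$. The centered variable $\langle\phi_{\omega'}-m_\omega,v\rangle$ has modulus at most $2$ and second moment $\|V_\omega\|_{\rm op}$. Its real part or its imaginary part, call it $X$, therefore satisfies $\mathbb E|X|\ge\|V_\omega\|_{\rm op}/4$. Splitting the cell by the sign of $X$ raises its conditional energy by at least $(\mathbb E|X|)^2$.

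If the partition is not $\eta$-regular, splitting all cells thus gains more than $\eta^2/16$. Hence every partition has an $\eta$-regular refinement with at most $2^{\lceil16/\eta^2\rceil}$ times as many cells.

Let $\Pi_0$ be trivial and let $\Pi_{j+1}$ be such an $\eta_j$-regular refinement of $\Pi_j$, so that $|\Pi_j|\le N_j$. For some $j<I$, the energy increment is at most $1/I$. Put $c=c_j$. From now on, $m^0$ refers to $\Pi_j$, while $m,k,V$ refer to $\Pi_{j+1}$. By Pythagoras' theorem,
$$\mathbb E_\mu\mathbb E_q|m_\omega(\mathbf x)-m^0_\omega(\mathbf x)|^2\le\varepsilon t^2/4.\tag{7}$$

**The test.** In each cell of $\Pi_{j+1}$, choose $\lceil1/\eta_j\rceil$ features whose average $\tilde k_\omega$ satisfies $\mathbb E_\Delta|\tilde k_\omega-k_\omega|^2\le\eta_j$. Independent draws from the cell achieve this in expectation. Define
$$\tilde\rho(\delta)=\mathbb E_q|1-\tilde k_\omega(\delta)|,\qquad\rho(\mathbf x,\mathbf x')=\mathbb E_q\big|1-m_\omega(\mathbf x)\overline{m_\omega(\mathbf x')}\big|.$$
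Let $\psi(a)$ be $(2\gamma_0-a)/t$ clipped to $[0,1]$, and let $\Phi=\psi\circ\tilde\rho$. This is a test of size $C$. Since $\|V_\omega\|_{\rm HS}^2\le\|V_\omega\|_{\rm op}$, regularity gives
$$\mathbb E_{\mu\otimes\mu}\big|\Phi(\mathbf x-\mathbf x')-\psi(\rho(\mathbf x,\mathbf x'))\big|\le2\sqrt{\eta_j}/t=c^2/16.\tag{8}$$

**Proof of (i).** For $a,b$ in the unit disc,
$$|1-a\bar b|^2-|a-b|^2=(1-|a|^2)(1-|b|^2)\ge0 .$$
Therefore $\rho(\mathbf x,\mathbf x')\ge\mathbb E_q|m_\omega(\mathbf x)-m_\omega(\mathbf x')|\ge|f(\mathbf x)-f(\mathbf x')|$. If the labels differ and both examples have margin at least $\gamma_0$, then $\rho\ge2\gamma_0$ and $\psi(\rho)=0$. By (8), the left side of (i) is at most $c^2/16+2c_I^2/32\le c^2/8$.

**Proof of (ii).** Call $\mathbf x$ *typical* if $|f(\mathbf x)|\ge\gamma_0$ and $\mathbb E_q|m_\omega(\mathbf x)-m^0_\omega(\mathbf x)|\le t$. By (7), the other points have mass at most $\varepsilon/4+c_I^2/32\le\varepsilon/2$.

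Divide $[-1,1]^2$ into at most $(3/t)^2$ squares of side at most $t$. Group the typical points according to the squares that contain their values $m^0_\omega(\mathbf x)$. There are at most $(3/t)^{2N_j}$ groups. Within a group, $\mathbb E_q|m_\omega(\mathbf x)-m_\omega(\mathbf x')|\le4t$, so
$$\rho(\mathbf x,\mathbf x')\le1-\mathbb E_q|m_\omega(\mathbf x)|^2+4t\le1-\gamma_0^2+4t=2\gamma_0-t,$$
and $\psi(\rho)=1$. By the Cauchy–Schwarz inequality, pairs in a common group have $\nu\otimes\nu$-mass at least $(\varepsilon/2)^2(t/3)^{2N_j}=2c$. By (8), $\Phi[\nu,\nu]\ge2c-c^2/16\ge c$. ∎

### A.3 Proof of Corollary 8

Write $f^*=\mathbb E_q\operatorname{Re}(a_\omega e_\omega)$ with $\mathbb E_q|a_\omega|^2\le B^2$. Let $\varrho=dq/dp$ and $\tau=(K+1)J^2$. Since $\mathbb E_q(\ln\varrho)_+\le K+1$, we have $q(\varrho>e^\tau)\le J^{-2}$. By the Cauchy–Schwarz inequality, removing these frequencies changes $f^*$ by at most $B/J$, uniformly.

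The weights $w_\omega=a_\omega\varrho(\omega)\mathbf 1_{\varrho(\omega)\le e^\tau}$ satisfy $\mathbb E_p|w_\omega|\le B$ and $\mathbb E_p|w_\omega|^2\le e^\tau B^2$. Let $\tilde f=\frac1N\sum_j\operatorname{Re}(w_{\omega_j}e_{\omega_j})$. By Chebyshev's inequality, each of the bounds
$$\tfrac1N\textstyle\sum_j|w_{\omega_j}|\le2B,\qquad\|\tilde f-\mathbb E\tilde f\|_{L^2(\mathcal D)}\le B/J$$
fails with probability at most $\varepsilon/4$.

When both hold, $\tilde f\in\mathcal F_{2B}(\Omega)$ and $\|\tilde f-f^*\|\le2B/J$. As $\|y-f^*\|\le2B$, we get $R(\tilde f)\le R(f^*)+12B^2/J$. Theorem 6, applied with radius $2B$ and failure probability $\varepsilon/2$, adds $96B^2/J$. ∎

### A.4 Proof of Theorem 9

A sign placed on a long cycle is invisible to low order invariants, as in Chien and Waldron (2013, Example 2.5). We attach such a cycle to each node of a tree in order to hide a path.

**Construction.** Take the complete binary tree of depth $H$, with root $o$ at depth zero. Each node $v$ carries *sites* $(v,0),\dots,(v,r)$, with values $\varphi_{v,i}\in\{-1,0,1\}$. A value is encoded as the mean of two $\pm1$ coordinates. Each zero is encoded as $(+,-)$ or $(-,+)$, uniformly and independently.

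For a leaf $s$, let $\tau_v=1$ on the path from $o$ to $s$, and $\tau_v=-1$ elsewhere. To draw an example from $\mathcal P_s$, draw independent uniform signs $y$ and $(\xi_v)_v$. Then pick one of the following $r+3$ types uniformly. Sites that are not mentioned are zero.

- *Type $i\in\{0,\dots,r-1\}$.* For all $v$, set $\varphi_{v,i}=\xi_v$ and $\varphi_{v,i+1}=-\xi_v$.
- *Type $r$.* For all $v$, set $\varphi_{v,r}=\xi_v$ and $\varphi_{v,0}=-\tau_v\xi_v$.
- *Types even and odd.* For each internal node $v$ whose depth has that parity, with children $v',v''$, set $\varphi_{v,0}=\xi_v$ and $\varphi_{v',0}=\varphi_{v'',0}=-\xi_v$. In type odd, also set $\varphi_{o,0}=y$.

**The laws of order $r$ agree.** Condition on the types of $r$ examples. Some type $i\in\{0,\dots,r\}$ is absent. In all $r$ examples, multiply both coordinates of every site $(v,j)$ with $j>i$ by $\tau_v$. This is a common translation of the binary cube, so it preserves differences. It turns the conditional law into the one obtained with $\tau\equiv1$. Hence $\Delta^r_{\mathcal P_s}$ does not depend on $s$.

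Lift the $\mathcal P_s$ by Lemma 10, and let $\Omega$ consist of the basis vectors multiplied by $\pi$. The corresponding features are exactly the $\pm1$ coordinates.

**Risks.** We may restrict to real weights. The half-difference of the two coordinates of a site is centered given $y$ and $\varphi$, so dropping such terms cannot increase the risk. For $f=\sum w_{v,i}\varphi_{v,i}$,
$$\begin{aligned}(r+3)R(f)={}&r+2+(1-w_{o,0})^2+\sum_{v\text{ internal}}(w_{v,0}-w_{v',0}-w_{v'',0})^2\\&+\sum_v\Big[\sum_{i<r}(w_{v,i}-w_{v,i+1})^2+(w_{v,r}-\tau_vw_{v,0})^2\Big].\end{aligned}$$
All the squares vanish when $w=1$ on the sites of the path and $w=0$ elsewhere. This predictor belongs to $\mathcal F_B(\Omega)$.

For all but at most $|T|$ leaves $s$, the set $T$ contains no coordinate of the site $(s,0)$, which forces $w_{s,0}=0$. Telescoping along the path then gives
$$1=(1-w_{o,0})+\sum_{v\text{ on the path},\ v\ne s}(w_{v,0}-w_{v',0}-w_{v'',0})+\sum_uw_{u,0},$$
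where $u$ ranges over the $H$ children that leave the path. As $\tau_u=-1$, each $w_{u,0}$ is half the sum of the $r+1$ terms squared in the bracket of $u$.

So $1$ is a linear combination of the terms squared in the risk, with $H+1$ coefficients equal to $1$ and $H(r+1)$ equal to $\frac12$. By the Cauchy–Schwarz inequality, the squares sum to at least
$$\frac1{H+1+H(r+1)/4}\ge\frac1{(r+3)(H+1)} .$$
Dividing by $r+3$ completes the proof. ∎
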